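# Exact rates and optimal matrices for reflected forward-backward splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting frameworks for sums of maximally monotone, cocoercive and monotone Lipschitz operators depend on several matrices, which have so far been selected by heuristics. For every choice of matrices in the reflected framework of Zheng, Fu, Dong and Li, we compute the exact leading term of the worst-case linear rate on ill-conditioned problems. We then minimize it for every prescribed order of evaluation. In the basic case, the optimal coupling is a weighted complete graph plus a rank-one term, and each forward operator connects only neighbouring resolvents. Without Lipschitz summands, no linear-span method with the same order of evaluation is faster to leading order, whatever its memory or stepsizes. With Lipschitz summands of equal constants arranged in a chain, this holds up to a factor $1+O(1/n)$, where $n$ is the number of resolvents. Of the three heuristics in use, one is correct, and the other two can lose factors of order $\sqrt n$ and $n/\log^2 n$.

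## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $n\ge2$. We study the problem of finding $x\in\mathcal H$ with
$$
0\in\sum_{i=1}^nA_i(x)+\sum_{j=1}^mB_j(x)+\sum_{j=1}^lC_j(x).\tag{1.1}
$$
Here $A_i$ is maximally monotone, $B_j$ is $\sigma_j$-cocoercive, and $C_j$ is monotone and $L_j$-Lipschitz continuous.

To compare methods, we fix numbers $\mu_i\ge0$ and $\nu_i>0$ with $\mu:=\sum_i\mu_i>0$. We denote by $\mathcal P_\varepsilon$ the class of problems (1.1), in all Hilbert spaces, such that
$$
\langle x-x',u-u'\rangle\ge\varepsilon\big(\mu_i\|x-x'\|^2+\nu_i\|u-u'\|^2\big)\quad\text{for all }(x,u),(x',u')\in\operatorname{gra}A_i.\tag{1.2}
$$
Such operators are called semimonotone in [11]. Small values of $\varepsilon$ describe ill-conditioned problems, as two examples show.

**Example 1.1 (Smooth summands).** The gradient of an $a$-strongly convex and $b$-smooth function satisfies (1.2) with $\varepsilon\mu_i=ab/(a+b)$ and $\varepsilon\nu_i=1/(a+b)$ [14, Theorem 2.1.12]. For large $b/a$, the number $\varepsilon^2\mu_i\nu_i$ is approximately $a/b$.

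**Example 1.2 (Regularized nonsmooth summands).** Let $A$ be any maximally monotone operator, such as a normal cone. For $\delta>0$, let $A_i$ have the graph $\{(x+\delta\nu_iu,\ u+\delta\mu_ix):u\in A(x)\}$. A resolvent of $A_i$ costs one resolvent of $A$. Expanding the inner product shows that (1.2) holds with $\varepsilon=\delta/(1+\delta^2\mu_i\nu_i)$.

When $n=2$ and $m=l=0$, the standard method for (1.1) is Douglas–Rachford splitting, whose tight linear rates are known [12, 18]. For $n\ge3$ and $m=l=0$, methods storing $n-1$ vectors were found by Ryu [17] and by Malitsky and Tam [13]. Bredies, Chenchene and Naldi [9] parametrized such methods by graphs.

Cocoercive operators were added in [3, 5, 8], and Åkerman et al. [1] described all averaged methods of this type. Reflection terms for Lipschitz operators appear in [5, 10]. Zheng, Fu, Dong and Li [21] combined the three classes in one framework that uses the individual constants $\sigma_j$ and $L_j$.

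These frameworks leave open which matrices should be used. Bassett and Barkley [6] select resolvent splittings through spectral objectives and numerical performance estimation. For linear subspaces, graphs are compared numerically in [2], and the relaxation parameter is optimized in [4]. Following [1], the experiments in [21] lead to three rules:

- **(H1)** Couple the resolvents through the complete graph.
- **(H2)** Set the slack matrix $U$ to zero.
- **(H3)** Choose the forward matrices to minimize the spectral norm of the matrix $W$ in (3.1).

To our knowledge, the true rate had not been determined as a function of the matrices, and these rules had been neither proved nor refuted. Our contributions are the following.

- **(a)** Every method in the framework has worst-case convergence factor $1-\varepsilon/\Gamma+o(\varepsilon)$ on $\mathcal P_\varepsilon$, with an explicit constant $\Gamma$ (Theorem 4.1). Minimizing $\Gamma$ on any given communication graph is a semidefinite program.
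- **(b)** For every order of evaluation, we determine the least value of $\Gamma$ and matrices that approach it (Theorem 5.1). The matrix $W$ matters only through $n-1$ numbers, its loads on the cuts of the evaluation order.
- **(c)** For $l=0$, this value is optimal among all linear-span methods with the same order of evaluation. For $l>0$, we bound the gap when the two evaluations of each $C_j$ are adjacent (Theorems 5.2 and 5.3).
- **(d)** Rule (H2) is correct. Rules (H1) and (H3) can multiply the number of iterations by $\sqrt{n/6}$ and by a quantity of order $n/\log^2n$, respectively (Proposition 5.1).

The rates concern the leading order in $\varepsilon$. As in [21], the order of evaluation is prescribed, and we do not optimize it.

Section 2 fixes the notation and Section 3 recalls the framework. Section 4 computes the rate, and Section 5 solves the design problem. The appendix evaluates several known methods.

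## 2 Preliminaries

We write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors of $\mathbb R^n$, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Matrices act on tuples of elements of $\mathcal H$ in the usual way, and $\|v\|_X^2=\langle v,Xv\rangle$. The resolvent of $A$ is $J_A=(\mathrm{Id}+A)^{-1}$; see [7] for background on monotone operators.

A *coupling matrix* is a symmetric positive semidefinite $n\times n$ matrix $X$ with kernel $\mathbb R\mathbf 1$. Its pseudoinverse is $X^\dagger$, and its least positive eigenvalue is $\varrho(X)$.

**Fact 2.1.** If $X$ is a coupling matrix and $\sum_iv_i=0$, then $\|v\|^2_{X^\dagger}=\max_z\{2\langle z,v\rangle-\|z\|_X^2\}$.

Put $\chi_t=e_1+\dots+e_t$ for $t=1,\dots,n$. These vectors form a basis. We call an index $t<n$ a *cut*, and we call $\|\chi_t\|_X^2$ the *load* of $X$ on that cut. Let $\mathcal Y$ be the probability simplex in $\mathbb R^n$, and write $\bar\chi_y=\sum_ty_t\chi_t$ for $y\in\mathcal Y$.

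**Lemma 2.1.** *Let $K$ be a coupling matrix, let $S$ be the lower triangular matrix with $S+S^\top=K$, and let $s=S\mathbf 1$. Then*
$$
2\chi_t^\top s=\|\chi_t\|_K^2,\qquad t=1,\dots,n.\tag{2.1}
$$
*In particular, $\mathbf 1^\top s=0$.*

*Proof.* Since $S$ is lower triangular, $\chi_t^\top S\mathbf 1=\chi_t^\top S\chi_t=\frac12\chi_t^\top K\chi_t$. ∎

**Lemma 2.2.** *Let $x,u\in\mathcal H$ with $x\ne0$.*

*(i) If $\varepsilon(\mu_i+\nu_i)\le1$ and $\langle x,u\rangle\ge\varepsilon(\mu_i\|x\|^2+\nu_i\|u\|^2)$, then some bounded linear operator satisfying (1.2) maps $x$ to $u$.*

*(ii) If $\langle x,u\rangle\ge0$ and $\|u\|\le L\|x\|$, then some monotone linear operator of norm at most $L$ maps $x$ to $u$.*

*Proof.* On $\operatorname{span}\{x,u\}$, let $T$ be the multiple of a rotation that maps $x$ to $u$. The ratios $\langle z,Tz\rangle/\|z\|^2$ and $\|Tz\|/\|z\|$ are constant on this span. On its orthogonal complement, let $T$ be the identity in case (i) and zero in case (ii). ∎

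**Definition 2.1 (Pattern).** A *pattern* assigns a cut $t_j$ to each $B_j$ and two cuts $t_j'<t_j''$ to each $C_j$. Vectors $G_j,H_j,R_j,P_j,Q_j\in\mathbb R^n$ are *causal* for the pattern if each has coordinate sum one and

- $G_j$ is supported on $\{i\le t_j\}$ and $H_j$ on $\{i>t_j\}$;
- $R_j$ is supported on $\{i\le t_j'\}$, $P_j$ on $\{t_j'<i\le t_j''\}$, and $Q_j$ on $\{i>t_j''\}$.

The pattern is *short* if $t_j''=t_j'+1$ for all $j$. In that case $P_j=e_{t_j''}$.

We use two standard theorems. A convex program with finite value and a strictly feasible point has Lagrange multipliers [16, Theorem 28.2]. If a continuous function is convex in $\tau$ on a convex set and concave in $y$ on a compact convex set, then $\inf_\tau\max_y=\max_y\inf_\tau$ [19].

## 3 The reflected forward-backward framework

### 3.1 Algorithm

Let $H,P,Q$ be the matrices with columns $H_j,P_j,Q_j$, and put
$$
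W=\sum_{j=1}^m\frac{(H_j-G_j)(H_j-G_j)^\top}{2\sigma_j}+\sum_{j=1}^lL_j\big[(P_j-Q_j)(P_j-Q_j)^\top+(P_j-R_j)(P_j-R_j)^\top\big].\tag{3.1}
$$

**Assumption 3.1.** The vectors $G_j,H_j,R_j,P_j,Q_j$ are causal for some pattern. Both $\mathcal L$ and $\Delta:=K-\mathcal L-W$ are coupling matrices.

We call such a collection a *design*. Its matrix $K$ is also a coupling matrix, so $S$ and $s$ are defined as in Lemma 2.1.

**Algorithm 3.1** ([21]). Put $d_i=2/K_{ii}$ and choose $w^0\in\mathcal H^n$ with $\sum_iw_i^0=0$. Given $w=w^k$, compute for $i=1,\dots,n$
$$
x_i=J_{d_iA_i}\Big(d_i\Big[w_i-\sum_{h<i}K_{ih}x_h-\sum_jH_{ij}B_j(G_j^\top x)-\sum_j\big((P-Q)_{ij}C_j(R_j^\top x)+Q_{ij}C_j(P_j^\top x)\big)\Big]\Big).
$$
Then set $x^k=x$ and $w^{k+1}=w^k-\mathcal Lx^k$.

By causality, the right-hand side involves only $x_1,\dots,x_{i-1}$. Thus $x$ is the unique solution of
$$
w=u+Sx+Hb+Pc-(P-Q)\delta,\tag{3.2}
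$$
where
$$
u_i\in A_i(x_i),\qquad b_j=B_j(G_j^\top x),\qquad c_j=C_j(P_j^\top x),\qquad \delta_j=c_j-C_j(R_j^\top x).
$$

### 3.2 Relationship with existing formulations

In [21], the state is $z\in\mathcal H^{n-1}$, the update is $z^{k+1}=z^k-\gamma M^\top x^k$, and $K=MM^\top+UU^\top+W$. For constant $\gamma\in(0,1)$, this is Algorithm 3.1 with
$$
w=Mz,\qquad \mathcal L=\gamma MM^\top,\qquad \Delta=(1-\gamma)MM^\top+UU^\top.
$$
Conversely, every design has such a representation with $\gamma$ close to one. The causal pairs and relatively causal triples of [21] satisfy Definition 2.1. The case $l=0$ is the framework of [1], and the case $m=0$ contains the reflected framework of [10].

## 4 Convergence analysis

For a problem in $\mathcal P_\varepsilon$, every $A_i$ is cocoercive and maximally monotone, hence Lipschitz continuous on $\mathcal H$. The sum in (1.1) is strongly monotone and has a unique zero $x^*$. Let $u^*,b^*,c^*$ be the values of the operators at $x^*$. Then
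$$
w^*=sx^*+u^*+Hb^*+Pc^*
$$
is a fixed point of the algorithm.

Replacing each operator $T$ by $T(\cdot+x^*)-T(x^*)$ translates the iterates. In proving upper bounds, we may therefore assume that $x^*=0$, that $w^*=0$, and that all operators vanish at zero.

The first lemma is the Fejér estimate of [21], with the nonnegative terms retained.

**Lemma 4.1.** *Under this normalization, one step $w^+=w-\mathcal Lx$ satisfies*
$$
\|w\|^2_{\mathcal L^\dagger}-\|w^+\|^2_{\mathcal L^\dagger}\ge\|x\|_\Delta^2+2\sum_i\langle x_i,u_i\rangle+2\sum_j\langle P_j^\top x,c_j\rangle+2\sum_j\sigma_j\Big\|b_j+\frac{(H_j-G_j)^\top x}{2\sigma_j}\Big\|^2.\tag{4.1}
$$
*Every term on the right is nonnegative.*

*Proof.* The left-hand side equals $2\langle x,w\rangle-\|x\|^2_{\mathcal L}$. Insert (3.2) and use $2\langle x,Sx\rangle=\|x\|_K^2$. Cocoercivity gives
$$
2\langle H_j^\top x,b_j\rangle\ge2\sigma_j\Big\|b_j+\frac{(H_j-G_j)^\top x}{2\sigma_j}\Big\|^2-\frac{\|(H_j-G_j)^\top x\|^2}{2\sigma_j}.
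$$
Lipschitz continuity gives
$$
2\langle(P_j-Q_j)^\top x,\delta_j\rangle\le L_j\|(P_j-Q_j)^\top x\|^2+L_j\|(P_j-R_j)^\top x\|^2.
$$
The subtracted terms add up to $\|x\|_W^2$, which proves (4.1). ∎

**Definition 4.1.** Put $\alpha=\|s\|^2_{\mathcal L^\dagger}$. The *rate constant* $\Gamma$ of a design is the least number such that
$$
\alpha\xi^2+\|u+Pc\|^2_{\mathcal L^\dagger}\le\Gamma\Big(\mu\xi^2+\sum_i\nu_i\|u_i\|^2\Big)\tag{4.2}
$$
for all $\xi\ge0$ and all vectors $u_i,c_j$ in a Hilbert space satisfying
$$
\sum_iu_i+\sum_jc_j=0,\qquad\|c_j\|\le L_j\xi.\tag{4.3}
$$

Only the Gram matrix of the vectors matters, so dimension $n+l$ suffices. We have $0<\Gamma<\infty$ and $\Gamma\ge\alpha/\mu$. Replacing $\mathcal L$ by $\gamma\mathcal L$, with $K$ fixed, divides $\Gamma$ by $\gamma$. If $l=0$ and $\nu_i=\nu$, then
$$
\Gamma=\max\Big\{\frac\alpha\mu,\ \frac1{\nu\varrho(\mathcal L)}\Big\}.\tag{4.4}
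$$

Let $r_\varepsilon$ be the supremum of $\limsup_k\|x_1^k-x^*\|^{1/k}$ over all problems in $\mathcal P_\varepsilon$ and all initial points.

**Theorem 4.1 (Exact rate).** *For every design, the following hold.*

*(i) There is a constant $C$, independent of $\varepsilon\in(0,1]$ and of the problem in $\mathcal P_\varepsilon$, such that*
$$
\|w^{k+1}-w^*\|^2_{\mathcal L^\dagger}\le\big(1-2\varepsilon/\Gamma+C\varepsilon^{3/2}\big)\|w^k-w^*\|^2_{\mathcal L^\dagger}.
$$

*(ii) As $\varepsilon\to0$, we have $r_\varepsilon=1-\varepsilon/\Gamma+o(\varepsilon)$. Linear operators in dimension $n+l+1$ suffice for the lower bound.*

*Proof.* (i) Normalize as above and, by scaling, let $\|w\|_{\mathcal L^\dagger}=1$. Resolvents are nonexpansive and the forward operators are Lipschitz continuous. Hence $x,u,b,c$ are bounded by a constant independent of the problem and of $\varepsilon$.

Let $D$ be the left-hand side of (4.1). There is nothing to prove if $D\ge2\varepsilon/\Gamma$. Otherwise, every term on the right of (4.1) is $O(\varepsilon)$.

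Let $\bar x$ be the mean of the $x_i$. Since $\Delta$ is a coupling matrix, $x_i-\bar x=O(\sqrt\varepsilon)$. It follows that
$$
b_j,\quad\delta_j,\quad\langle\bar x,u_i\rangle,\quad\langle\bar x,c_j\rangle\quad\text{are all }O(\sqrt\varepsilon).
$$
By (3.2), $w=s\bar x+u+Pc+O(\sqrt\varepsilon)$. Summing the components gives $\sum u_i+\sum c_j=O(\sqrt\varepsilon)$. Change $u_1$ by $O(\sqrt\varepsilon)$ to make this sum zero, and call the resulting tuple $u'$.

Let $\xi$ be the largest of $\|\bar x\|$ and the numbers $\|P_j^\top x\|$. Then $\xi=\|\bar x\|+O(\sqrt\varepsilon)$, and $(\xi,u',c)$ satisfies (4.3). In the expansion of $\|w\|^2_{\mathcal L^\dagger}$, the cross term between $s\bar x$ and $u'+Pc$ is $O(\sqrt\varepsilon)$. Therefore
$$
1=\alpha\xi^2+\|u'+Pc\|^2_{\mathcal L^\dagger}+O(\sqrt\varepsilon)\le\Gamma\sum_i\big(\mu_i\|x_i\|^2+\nu_i\|u_i\|^2\big)+O(\sqrt\varepsilon).
$$
Now (1.2) and (4.1) give $D\ge2\varepsilon/\Gamma-O(\varepsilon^{3/2})$.

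(ii) Since $\|x^k-\mathbf 1x^*\|=O(\|w^k-w^*\|)$, the upper bound follows from (i).

For the lower bound, fix $\theta>1/\Gamma$. Triples satisfying (4.3) with $\xi=0$ are limits of triples with $\xi>0$. By homogeneity, there is thus a triple $(1,u,c)$ satisfying (4.3) and
$$
\theta\big(\alpha+\|u+Pc\|^2_{\mathcal L^\dagger}\big)>\mu+\sum_i\nu_i\|u_i\|^2.\tag{4.5}
$$
Add a unit vector $\bar x$ orthogonal to all $u_i$ and $c_j$. Put $v=s\bar x+u+Pc$, so that the left-hand side of (4.5) is $\theta\|v\|^2_{\mathcal L^\dagger}$. Choose
$$
B_j=0,\qquad C_jz=\langle\bar x,z\rangle c_j-\langle c_j,z\rangle\bar x.
$$
The operator $C_j$ is skew, has norm at most $L_j$, and maps $\bar x$ to $c_j$.

For a vector $\eta\in\mathbb R^n$ with zero sum, to be chosen below, define
$$
w=v+\varepsilon\eta\bar x,\qquad x=\mathbf 1\bar x+\varepsilon\theta\mathcal L^\dagger w,
$$
$$
\hat u=w-Sx-\sum_jP_j\,C_j(P_j^\top x)+\sum_j(P_j-Q_j)\,C_j\big((P_j-R_j)^\top x\big).
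$$
Then $\hat u=u+O(\varepsilon)$, and the only first-order dependence of $(x,\hat u)$ on $\eta$ is the term $\varepsilon\eta\bar x$ in $\hat u$. Since $\bar x\perp u_i$,
$$
\langle x_i,\hat u_i\rangle=\varepsilon(\eta_i+\pi_i)+O(\varepsilon^2),
$$
with numbers $\pi_i$ independent of $\eta$ and $\varepsilon$.

The operators $C_j$ are skew, and the differences of the $x_i$ are $O(\varepsilon)$. Hence
$$
\langle x,\hat u\rangle=\langle x,w\rangle+O(\varepsilon^2)=\varepsilon\theta\|v\|^2_{\mathcal L^\dagger}+O(\varepsilon^2),
$$
and so $\sum_i\pi_i=\theta\|v\|^2_{\mathcal L^\dagger}$. By (4.5), we can choose $\eta$ such that $\eta_i+\pi_i>\mu_i+\nu_i\|u_i\|^2$ for every $i$.

For all small $\varepsilon$, Lemma 2.2 then gives linear operators $A_i$ satisfying (1.2) and $A_ix_i=\hat u_i$. Thus (3.2) holds, and $w^+=w-\mathcal Lx=(1-\varepsilon\theta)w$. By linearity, $x^k=(1-\varepsilon\theta)^kx$, where $x_1\ne0$ and $x^*=0$. This proves $r_\varepsilon\ge1-\varepsilon\theta$ for all small $\varepsilon$. Letting $\theta\downarrow1/\Gamma$ completes the proof. ∎

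## 5 Optimal selection of the matrices

### 5.1 Solution of the design problem

For $\lambda>0$ and $\tau\in(0,\infty)^l$, define the coupling matrix $\mathcal L_0=\mathcal L_0(\lambda,\tau,P)$ by
$$
\|z\|^2_{\mathcal L_0}=\min_{r\in\mathbb R}\Big\{\sum_i\frac{(z_i-r)^2}{\lambda\nu_i}+\sum_j\frac{(P_j^\top z-r)^2}{\tau_j}\Big\}.\tag{5.1}
$$
This expression is jointly convex in $(\lambda,\tau,P)$ and nonincreasing in $\lambda$. Regarding $r$ as a Lagrange multiplier gives the equivalent formula
$$
\|z\|^2_{\mathcal L_0}=\max\Big\{2z^\top(u+Pc)-\lambda\sum_i\nu_iu_i^2-\sum_j\tau_jc_j^2:\ \sum_iu_i+\sum_jc_j=0\Big\},\tag{5.2}
$$
where $u$ and $c$ are real vectors.

For a short pattern, $\mathcal L_0$ is the Laplacian of the complete graph with edge weights $\omega_i\omega_h/\sum_p\omega_p$, where
$$
\omega_i=\frac1{\lambda\nu_i}+\sum_{j:\,t_j''=i}\frac1{\tau_j}.
$$

**Lemma 5.1.** *The rate constant of a design is the infimum of those $\lambda>0$ for which some $\tau\in(0,\infty)^l$ satisfies*
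$$
\alpha+\sum_j\tau_jL_j^2\le\lambda\mu,\qquad\mathcal L\succeq\mathcal L_0(\lambda,\tau,P).\tag{5.3}
$$

*Proof.* By Fact 2.1 and (5.2), the second condition is equivalent to
$$
\|u+Pc\|^2_{\mathcal L^\dagger}\le\lambda\sum_i\nu_i\|u_i\|^2+\sum_j\tau_j\|c_j\|^2\quad\text{whenever }\sum_iu_i+\sum_jc_j=0.\tag{5.4}
$$
Hence (5.3) implies $\Gamma\le\lambda$.

For the converse we use Gram matrices, as in performance estimation [18]. The pairs consisting of $\xi^2$ and the Gram matrix of a zero-sum tuple $(u,c)$ form a convex cone. Both (4.2) and the constraints $\|c_j\|^2\le L_j^2\xi^2$ are linear on this cone. The point $\xi=1$, $u=c=0$ is strictly feasible.

There are therefore multipliers $\tau_j\ge0$ such that
$$
\Big(\Gamma\mu-\alpha-\sum_j\tau_jL_j^2\Big)\xi^2+\Gamma\sum_i\nu_i\|u_i\|^2+\sum_j\tau_j\|c_j\|^2-\|u+Pc\|^2_{\mathcal L^\dagger}\ge0
$$
on the whole cone. Taking first $u=c=0$ and then $\xi=0$ gives the first condition in (5.3) and (5.4), with $\lambda=\Gamma$. For any $\lambda>\Gamma$, all $\tau_j$ can be increased slightly. ∎

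**Remark 5.1.** The vector $s$ is linear in $K$. By Schur complements, the conditions $K\succeq\mathcal L+W$, $\alpha+\sum\tau_jL_j^2\le\lambda\mu$ and (5.4) are linear matrix inequalities in all the unknowns. The strictness required of $\Delta$ is recovered by replacing $\mathcal L$ with $\gamma\mathcal L$ and letting $\gamma\uparrow1$. Thus minimizing the exact rate constant is a semidefinite program, also when entries of the matrices must vanish outside a communication graph.

Without such restrictions, the matrices $K$ and $\mathcal L$ can be eliminated. For a coupling matrix $X$ and a vector $\kappa\in[0,\infty)^n$ with $\kappa_n=0$, put
$$
\psi(y)=\sum_ty_t\big(\kappa_t+\|\chi_t-\bar\chi_y\|_X^2\big),\qquad\Psi(X,\kappa)=\max_{y\in\mathcal Y}\psi(y).
$$
On $\mathcal Y$ we also have $\psi(y)=\sum_ty_t(\kappa_t+\|\chi_t\|_X^2)-\|\bar\chi_y\|_X^2$, which is a concave quadratic function.

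**Lemma 5.2.**

*(i) If a design satisfies $\mathcal L\succeq X$ and $\|\chi_t\|_W^2\ge\kappa_t$ for all $t$, then $\alpha\ge\Psi(X,\kappa)\ge\max_t\kappa_t$.*

*(ii) Let $y$ maximize $\psi$, and put*
$$
g_t=\kappa_t+\|\chi_t\|_X^2-2\chi_t^\top X\bar\chi_y,\qquad\zeta=\max_tg_t.
$$
*Define $f\in\mathbb R^n$ and $\mathcal L_*$ by*
$$
\chi_t^\top f=\sqrt\zeta-\sqrt{\zeta-g_t}\quad(t=1,\dots,n),\qquad\mathcal L_*=X+ff^\top.\tag{5.5}
$$
*Then $\mathcal L_*$ is a coupling matrix. If $K-\mathcal L_*$ has the loads $\kappa_t$, then $\|s\|^2_{\mathcal L_*^\dagger}=\Psi(X,\kappa)$.*

*Proof.* By (2.1), every $y\in\mathcal Y$ satisfies
$$
2\bar\chi_y^\top s-\|\bar\chi_y\|^2_{\mathcal L}=\sum_ty_t\big(\|\chi_t\|^2_{K-\mathcal L}+\|\chi_t-\bar\chi_y\|^2_{\mathcal L}\big).\tag{5.6}
$$
By Fact 2.1, the left-hand side is at most $\alpha$. Under the hypotheses of (i), the right-hand side is at least $\psi(y)$. Evaluating $\psi$ at the vertices of $\mathcal Y$ gives $\Psi\ge\max_t\kappa_t$.

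For (ii), note that $g_n=0$. Hence $\zeta\ge0$ and $\mathbf 1^\top f=0$. The numbers $g_t$ are the partial derivatives of the quadratic expression for $\psi$, so optimality gives $g_t=\zeta$ whenever $y_t>0$. Thus $\chi_t^\top f=\sqrt\zeta$ on the support of $y$, and $\bar\chi_y^\top f=\sqrt\zeta$.

By (2.1), for every $t$,
$$
2\chi_t^\top(s-\mathcal L_*\bar\chi_y)=g_t+(\chi_t^\top f)^2-2\sqrt\zeta\,\chi_t^\top f=0.
$$
So $s=\mathcal L_*\bar\chi_y$, and $\bar\chi_y$ attains the maximum in Fact 2.1. Apply (5.6) with $\mathcal L_*$. The term $ff^\top$ contributes nothing to the variance, because $\chi_t^\top f$ is constant on the support of $y$. The value is therefore $\psi(y)$. ∎

For a given pattern, define $\kappa(P)=\kappa^B+\kappa^C(P)$ by
$$
\kappa_t^B=\sum_{j:\,t_j=t}\frac1{2\sigma_j},\qquad\kappa_t^C(P)=\sum_{j:\,t_j'\le t\le t_j''}L_j\big[(\chi_t^\top P_j)^2+(1-\chi_t^\top P_j)^2\big].
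$$

**Theorem 5.1 (Optimal design).** *Fix a pattern. The infimum $\Gamma^*$ of the rate constants of all designs with this pattern is the infimum of those $\lambda>0$ for which some $\tau\in(0,\infty)^l$ and some causal $P$ satisfy*
$$
\sum_j\tau_jL_j^2+\Psi\big(\mathcal L_0(\lambda,\tau,P),\kappa(P)\big)\le\lambda\mu.\tag{5.7}
$$
*This constraint is convex in $(\lambda,\tau,P)$.*

*Given a solution of (5.7), form $\mathcal L_*$ by (5.5) with $X=\mathcal L_0$ and $\kappa=\kappa(P)$, and choose*
$$
G_j=e_{t_j},\quad H_j=e_{t_j+1},\quad R_j=e_{t_j'},\quad Q_j=e_{t_j''+1},\qquad K=\mathcal L_*+W,\quad\mathcal L=\gamma\mathcal L_*.\tag{5.8}
$$
*For every $\gamma\in(0,1)$, this is a design with $\Gamma\le\lambda/\gamma$.*

*Proof.* Causality forces $\chi_t^\top G_j=1$ and $\chi_t^\top H_j=0$ at $t=t_j$. It also forces $\chi_t^\top R_j=1$ and $\chi_t^\top Q_j=0$ for $t_j'\le t\le t_j''$. By (3.1), every design therefore has $\|\chi_t\|_W^2\ge\kappa_t(P)$. The vectors in (5.8) give equality for all $t$ simultaneously.

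Let $\lambda$ exceed the rate constant of some design. Lemma 5.1 gives $\tau$ satisfying (5.3), and Lemma 5.2(i) then gives (5.7).

Conversely, suppose that (5.7) holds. By Lemma 5.2(ii), the conditions (5.3) hold with $\mathcal L_*$ in place of $\mathcal L$. Passing to $\gamma\mathcal L_*$ gives $\Gamma\le\lambda/\gamma$, and $\Delta=(1-\gamma)\mathcal L_*$ is a coupling matrix.

Finally, $\Psi$ is a maximum over $y$ of convex functions of $(\lambda,\tau,P)$. ∎

For short patterns, $P$ is fixed, $W$ is tridiagonal, and $\mathcal L_*$ is diagonal plus rank at most two. Using running sums, one iteration then needs only $O(n+m+l)$ vector operations.

**Corollary 5.1.** *Let $l=0$. For $y\in\mathcal Y$, put $y_{ih}=y_i+\dots+y_{h-1}$ and*
$$
\bar\kappa(y)=\sum_ty_t\kappa_t^B,\qquad V(y)=\frac1{\sum_p\nu_p^{-1}}\sum_{i<h}\frac{y_{ih}(1-y_{ih})}{\nu_i\nu_h}.
$$
*Then*
$$
\Gamma^*=\max_{y\in\mathcal Y}\frac{\bar\kappa(y)+\sqrt{\bar\kappa(y)^2+4\mu V(y)}}{2\mu}.
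$$
*In particular, $\Gamma^*\to\max_t\kappa_t^B/\mu$ as all $\nu_i\to\infty$.*

*Proof.* If $t$ has distribution $y$, then $(\chi_t)_i-(\chi_t)_h$ is a Bernoulli variable with mean $y_{ih}$ for $i<h$. Hence $\psi(y)=\bar\kappa(y)+V(y)/\lambda$. It remains to solve (5.7) for $\lambda$. ∎

### 5.2 A lower bound beyond the framework

A *sweep method* for a pattern repeats the following calls. For $t=1,\dots,n$, it calls one resolvent of $A_t$, with any positive parameter. It then calls simultaneously the $B_j$ with $t_j=t$ and the $C_j$ with $t\in\{t_j',t_j''\}$.

All queries and outputs must lie in the linear span of the earlier answers, which is initially $\{0\}$. There is no restriction on memory, and the coefficients may be adaptive or random. Algorithm 3.1 with $w^0=0$ is a sweep method.

For a short pattern, let $\Gamma^\flat$ be the infimum in Theorem 5.1 with $\kappa^B$ in place of $\kappa(P)$. Adding $\kappa^C$ increases $\Psi$ by at most $\max_t\kappa_t^C$, and $\mathcal L_0$ is nonincreasing in $\lambda$. Therefore
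$$
\Gamma^\flat\le\Gamma^*\le\Gamma^\flat+\frac1\mu\max_t\kappa_t^C.\tag{5.9}
$$
In particular, $\Gamma^\flat=\Gamma^*$ when $l=0$.

**Theorem 5.2.** *Fix a short pattern and let $0<\lambda<\Gamma^\flat$. For all sufficiently small $\varepsilon$, there is an affine problem in $\mathcal P_\varepsilon$, with solution $x^*\neq0$, on which the output $x$ of every sweep method after $k$ sweeps satisfies*
$$
\|x-x^*\|\ge(1-\varepsilon/\lambda)^{k+1}\|x^*\|.
$$

The proof uses a chain of coordinates, as do the classical lower bounds in [14], their finite-sum versions in [20], and the bound for nonexpansive maps in [15]. Here the weights of the chain come from the dual of the design problem.

*Proof.* Label the $A_i$ and $C_j$ by $p=1,\dots,n+l$. Put $i(p)=p$ for $p\le n$ and $i(n+j)=t_j''$. Set $\mu_p=\nu_p=0$ for $p>n$.

*Step 1: dual data.* We claim that there are $y\in\mathcal Y$ with positive entries and vectors $v(1),\dots,v(n)\in\mathbb R^{n+l}$ such that
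$$
\sum_pv_p(t)=0,\qquad\sum_ty_tv(t)=0,\qquad\sum_ty_tv_{n+j}(t)^2<L_j^2,
$$
and
$$
\sum_ty_t\Big(\kappa_t^B+2\sum_{p:\,i(p)\le t}v_p(t)\Big)>\lambda\Big(\mu+\sum_{t,p}y_t\nu_pv_p(t)^2\Big).\tag{5.10}
$$

Let $\Phi(\tau,y)=\sum_j\tau_jL_j^2+\psi(y)$, where $\psi$ is formed with $\mathcal L_0(\lambda,\tau,P)$ and $\kappa^B$. Comparison with any $\lambda'\in(\lambda,\Gamma^\flat)$ shows that $\inf_\tau\max_y\Phi\ge\lambda'\mu>\lambda\mu$. By the minimax theorem, some $y$ satisfies $\inf_\tau\Phi(\tau,y)>\lambda\mu$. This infimum is concave and nonnegative in $y$, so we may take all $y_t>0$.

By (5.2), $\inf_\tau\Phi(\tau,y)$ is the Lagrange dual value of the problem of maximizing
$$
\sum_ty_t\Big[\kappa_t^B+2(\chi_t-\bar\chi_y)^\top\big(u(t)+Pc(t)\big)-\lambda\sum_i\nu_iu_i(t)^2\Big]
$$
over zero-sum vectors $v(t)=(u(t),c(t))$ with $\sum_ty_tc_j(t)^2\le L_j^2$. Zero is strictly feasible, so the primal value also exceeds $\lambda\mu$.

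Subtracting the $y$-mean from $v$ preserves feasibility and does not decrease the objective. After this subtraction, $\bar\chi_y$ may be dropped. Scaling $v$ by a factor slightly below one proves the claim.

*Step 2: the problem.* Consider real sequences indexed by the sites $(k,t)$, where $k\ge0$ and $1\le t\le n$. Order the sites lexicographically and use the norm $\|x\|^2=\sum_{k,t}y_tx(k,t)^2$. Put $q=1-\varepsilon/\lambda$ and $x^*(k,t)=q^k$. Define
$$
(B_jx)(k,t)=\begin{cases}\dfrac{x(k,t)-x(k-1,t)}{2\sigma_j},&t=t_j,\\[4pt]0,&t\ne t_j,\end{cases}\qquad x(-1,t):=0.
$$
The operator $\mathrm{Id}-2\sigma_jB_j$ is nonexpansive, so $B_j$ is $\sigma_j$-cocoercive.

For a zero-sum vector $\eta\in\mathbb R^{n+l}$, define
$$
\hat v_p(k,t)=q^k\Big(v_p(t)+\varepsilon\eta_p+1_{\{p=1\}}\frac{\varepsilon\kappa_t^B}{\lambda q}\Big).
$$
Then $\sum_p\hat v_p+\sum_jB_jx^*$ vanishes at every site with $k\ge1$.

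For each $p$ and $k\ge0$, consider the block of sites
$$
\{(k,t):t\ge i(p)\}\cup\{(k+1,t):t<i(p)\}.
$$
The inner product of $x^*$ and $\hat v_p$ over this block is $q^{2k}[\varepsilon(\eta_p+\pi_p)+O(\varepsilon^2)]$, where
$$
\lambda\pi_p=1_{\{p=1\}}\sum_ty_t\kappa_t^B-2\sum_{t<i(p)}y_tv_p(t).
$$
Since each $v(t)$ has zero sum, $\lambda\sum_p\pi_p$ equals the left-hand side of (5.10). We can therefore choose $\eta$ so that
$$
\eta_p+\pi_p>\mu_p+\nu_p\sum_ty_tv_p(t)^2\quad\text{for all }p.
$$

On this block, the squared norms of $x^*$ and $\hat v_p$ are $q^{2k}(1+O(\varepsilon))$ and $q^{2k}(\sum_ty_tv_p(t)^2+O(\varepsilon))$. For small $\varepsilon$, Lemma 2.2 gives a matrix of the required class that maps $x^*$ to $\hat v_p$ on the block. The same matrix works for every $k$.

Let $T_p$ be the resulting block-diagonal operator. On the leftover sites $(0,t)$ with $t<i(p)$, let it be the identity if $p\le n$ and zero otherwise. The vector $h=\sum_pT_px^*+\sum_jB_jx^*$ is supported on the sites with $k=0$. Set
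$$
A_1=T_1-h,\qquad A_i=T_i\ \ (2\le i\le n),\qquad C_j=T_{n+j}.
$$
This problem belongs to $\mathcal P_\varepsilon$ and has the solution $x^*$.

*Step 3: propagation.* Let $\mathcal V_{k,t}$ consist of the sequences supported on the sites preceding $(k,t)$. For $k\ge1$, every resolvent of $A_t$ preserves $\mathcal V_{k,t}$. A forward operator called at cut $t$ maps $\mathcal V_{k,t}$ into $\mathcal V_{k,t+1}$. For $B_j$ this follows from its definition. For $C_j$ it follows because $C_j$ preserves $\mathcal V_{k,t_j''}$ and $t\in\{t_j''-1,t_j''\}$.

By induction, all answers in the first $k$ sweeps lie in $\mathcal V_{k+1,1}$. The distance from $x^*$ to this subspace is $q^{k+1}\|x^*\|$. ∎

### 5.3 Application to operators with equal constants

Let $\mathcal L_{\rm path}$ be the Laplacian of the path $1,\dots,n$; all its loads equal one. For $a>0$ and a scalar $\kappa\ge0$, put
$$
s^\kappa=\frac a{2n}(n+1-2i)_{i=1}^n+\frac\kappa2(e_1-e_n),\qquad F(a,\kappa)=\frac{\|s^\kappa\|^2}a=\frac{(n^2-1)a}{12n}+\frac{(n-1)\kappa}n+\frac{\kappa^2}{2a}.
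$$
By (2.1), $s^\kappa$ is the vector $s$ belonging to $K=a\Pi+\kappa\mathcal L_{\rm path}$.

**Lemma 5.3.** *Let $X=a\Pi$ and $\kappa_t=\kappa$ for all $t<n$. With $\kappa'=\min\{\kappa,a/n\}$, we have*
$$
\Psi=F(a,\kappa')+\kappa-\kappa'\le\kappa+\frac{an}{12},\qquad\mathcal L_*=a\Pi+(\kappa-\kappa')(e_1-e_n)(e_1-e_n)^\top.\tag{5.11}
$$

*Proof.* Take
$$
y_t=\frac1n+\frac{\kappa'}{2a}\big(1_{\{t=1\}}+1_{\{t=n-1\}}\big)\quad(t<n),\qquad y_n=\frac1n-\frac{\kappa'}a.
$$
Comparing consecutive differences gives $a\Pi\bar\chi_y=s^{\kappa'}$. Hence $g_t=\kappa-\kappa'$ for $t<n$, while $g_n=0$. Moreover, $y_n=0$ when $\kappa>\kappa'$. Thus $y$ satisfies the optimality conditions for the concave function $\psi$. Substitution gives (5.11). ∎

So when the loads exceed the edge weight $a/n$, the complete graph is corrected by one heavier edge, from the last resolvent to the first.

We now take the arrangement used in the saddle-point experiment of [21], namely $m=n-1$ and $l=n-2$, with the chain pattern $t_j=j$, $t_j'=j$, $t_j''=j+1$.

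**Theorem 5.3.** *Let $n\ge4$, $\sigma_j=\sigma$, $L_j=L$ and $\nu_i=\nu$. Let $\bar\Gamma$ be the positive root of*
$$
\mu\bar\Gamma=\frac1{2\sigma}+\frac{nL}{\sqrt3}+\frac n{12\nu\bar\Gamma}.
$$
*For the chain pattern,*
$$
\Big(1-\frac3n\Big)\bar\Gamma\le\Gamma^\flat\le\Gamma^*\le\Big(1+\frac4n\Big)\bar\Gamma.
$$
*More precisely, put $\kappa=1/(2\sigma)+2L$ and $a=1/(\nu\bar\Gamma)+\sqrt{12}\,L$, and take $\mathcal L_*$ from (5.11). The vectors in (5.8), together with $K=\mathcal L_*+\kappa\mathcal L_{\rm path}$ and $\mathcal L=\gamma\mathcal L_*$, form a design with $\gamma\Gamma\le(1+4/n)\bar\Gamma$.*

*Proof.* Since $W\preceq\kappa\mathcal L_{\rm path}$, these matrices form a design. Take $\tau_j=1/(\sqrt{12}\,L)$. For $\lambda\ge\bar\Gamma$, we have $\mathcal L_0\preceq a\Pi\preceq\mathcal L_*$. By Lemmas 5.2 and 5.3,
$$
\|s\|^2_{\mathcal L_*^\dagger}+\sum_j\tau_jL^2\le\kappa+\frac{an}{12}+\frac{nL}{\sqrt{12}}=\mu\bar\Gamma+2L.
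$$
Lemma 5.1 gives $\gamma\Gamma\le\bar\Gamma+2L/\mu$. Since $\mu\bar\Gamma\ge nL/\sqrt3$, this is at most $(1+4/n)\bar\Gamma$.

For the lower bound, let $y$ be uniform on the cuts $1,\dots,l$. Omitting the terms $i=1$ and $i=n$ from (5.1) gives
$$
\sum_j\tau_jL^2+\psi(y)\ge\frac1{2\sigma}+\sum_j\tau_jL^2+\sum_{2\le i<h\le n-1}\frac{\omega_i\omega_h}{\sum_{p=2}^{n-1}\omega_p}\,\frac{h-i}l\Big(1-\frac{h-i}l\Big),
$$
where $\omega_i=1/(\lambda\nu)+1/\tau_{i-1}$.

The right-hand side is convex in $\tau$, by the same partial minimization as in (5.1). It is also invariant under cyclic shifts of $\tau$. Its infimum is therefore unchanged if all $\tau_j$ are required to equal one number $\tau$. It then becomes
$$
\frac1{2\sigma}+l\tau L^2+\Big(\frac1{\lambda\nu}+\frac1\tau\Big)\frac{l^2-1}{12l}\ge\frac1{2\sigma}+\frac{(n-3)L}{\sqrt3}+\frac{n-3}{12\nu\lambda}.
$$
For $\lambda\le\bar\Gamma$, the last expression is at least $(1-3/n)\mu\bar\Gamma$. Hence no $\lambda<(1-3/n)\bar\Gamma$ is feasible in the definition of $\Gamma^\flat$. ∎

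By Theorem 5.2, this explicit design is optimal among all sweep methods for the chain pattern, up to a factor $1+O(1/n)$ that is uniform in $\mu,\nu,\sigma,L$.

### 5.4 The three heuristics

**Proposition 5.1.**

*(i) Replacing $MM^\top$ by $MM^\top+UU^\top$ and $U$ by zero never increases $\Gamma$.*

*For (ii) and (iii), let $l=0$, $m=n-1$, $t_j=j$ and $\nu_i=\nu$.*

*(ii) Let $\sigma_j=\sigma$ and $\kappa=1/(2\sigma)$. Every design whose matrix $\mathcal L$ is a multiple of $\Pi$ has $\Gamma\ge\sqrt{n/6}\,\kappa/\mu$. In contrast, $\Gamma^*\to\kappa/\mu$ as $\nu\to\infty$.*

*(iii) There are constants $\sigma_j$ for which every design minimizing $\|W\|_2$ has $\Gamma\ge(n-1)/(4\mu)$, while $\lim_{\nu\to\infty}\Gamma^*\le(1+\ln n)^2/\mu$.*

*Proof.* (i) The replacement preserves $K$ and $s$, and it increases $\mathcal L$. The left-hand side of (4.2) therefore does not increase.

(ii) Let $\mathcal L=a\Pi$. By (2.1), $\chi_t^\top s\ge\chi_t^\top s^\kappa$ for every cut. The entries of $s^\kappa$ decrease, so $s^\kappa$ is a nonnegative combination of $\chi_1,\dots,\chi_{n-1}$ plus a multiple of $\mathbf 1$. Hence $\langle s^\kappa,s\rangle\ge\|s^\kappa\|^2$, and
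$$
\alpha=\frac{\|s\|^2}a\ge F(a,\kappa)\ge\kappa\sqrt{\frac{n^2-1}{6n}}+\frac{n-1}n\kappa\ge\kappa\sqrt{n/6}.
$$
The limit of $\Gamma^*$ follows from Corollary 5.1.

(iii) The matrix $(\chi_t^\top\Pi\chi_{t'})_{t,t'<n}$ has entries $\min\{t,t'\}-tt'/n$. It is the inverse of the tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. Its positive square root $T$ therefore satisfies
$$
T_{tt}=\frac1n\sum_{r=1}^{n-1}\frac{\sin^2(\pi rt/n)}{\sin(\pi r/(2n))}\le\sum_{r=1}^{n-1}\frac1r\le1+\ln n.
$$
Choose $1/(2\sigma_j)=T_{jj}^2$. Corollary 5.1 gives the stated bound on $\Gamma^*$.

Put $Z_{tj}=\chi_t^\top(G_j-H_j)/\sqrt{2\sigma_j}$. As $G_j$ and $H_j$ range over the causal vectors, $Z$ ranges over all matrices with the same diagonal as $T$. The inequality $\|W\|_2\le\beta$ is equivalent to $ZZ^\top\preceq\beta T^2$. This in turn means that $Z=\sqrt\beta\,TO$ for a matrix $O$ with $\|O\|_2\le1$. Then
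$$
\operatorname{tr}T=\operatorname{tr}Z=\sqrt\beta\operatorname{tr}(TO)\le\sqrt\beta\operatorname{tr}T,
$$
with equality only for $O=I$. The unique minimizer is thus $Z=T$, which gives $W=\Pi$.

The load of $\Pi$ on the middle cut is at least $(n-1)/4$. Lemma 5.2(i) and $\Gamma\ge\alpha/\mu$ complete the proof. ∎

**Remark 5.2.** These losses occur when the cocoercive operators dominate. If the extra edge is omitted in Theorem 5.3, its proof gives the same upper bound on $\mu\gamma\Gamma$ with the additional term $\kappa^2/(2a)$. When $1/\sigma=O(L)$, this term is $O(L)$. In that regime the complete graph, used with the vectors in (5.8), is optimal up to a factor $1+O(1/n)$.

## Appendix: Rates of some realisations

Let $n\ge3$, $l=0$, $m=n-1$, $\sigma_j=\sigma$ and $\nu_i=\nu$, and put $\kappa=1/(2\sigma)$. Write $\mathcal L_{\rm ring}$ and $\mathcal L_{\rm star}$ for the Laplacians of the cycle and of the star centred at node $1$.

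The first three rows below are the realisations in the appendix of [21], without the Lipschitz terms. All rows use $H_j=e_{j+1}$. The parallel method uses $G_j=e_1$, and the others use $G_j=e_j$. Values are given in the limit $\gamma\uparrow1$, and the rate constant is obtained from (4.4).

| Method | $\mathcal L$ | $K$ | $\alpha$ | $\varrho(\mathcal L)$ | $\inf_{a>0}\alpha$ |
|---|---|---|---|---|---|
| Ring | $a\mathcal L_{\rm path}$ | $(a+\kappa)\mathcal L_{\rm ring}$ | $(n-1)(a+\kappa)^2/a$ | $4a\sin^2\frac\pi{2n}$ | $4(n-1)\kappa$ |
| Parallel | $a\mathcal L_{\rm star}$ | $(a+\kappa)\mathcal L_{\rm star}$ | $(n-1)(a+\kappa)^2/(4a)$ | $a$ | $(n-1)\kappa$ |
| Sequential | $a\mathcal L_{\rm path}$ | $(a+\kappa)\mathcal L_{\rm path}$ | $(n-1)(a+\kappa)^2/(4a)$ | $4a\sin^2\frac\pi{2n}$ | $(n-1)\kappa$ |
| Complete | $a\Pi$ | $a\Pi+\kappa\mathcal L_{\rm path}$ | $F(a,\kappa)$ | $a$ | $\sim\kappa\sqrt{n/6}$ |
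| Optimal | $\mathcal L_*$ in (5.11) | $\mathcal L_*+\kappa\mathcal L_{\rm path}$ | $F(a,\kappa')+\kappa-\kappa'$ | $a$ | $\kappa$ |

To verify the first three rows, note that $\mathcal L$ is a tree Laplacian with edge weight $a$. By (2.1), $s$ is the divergence of a flow on this tree. The flow has magnitude $a+\kappa$ on every edge for the ring method, and $(a+\kappa)/2$ for the other two. The number $\alpha$ is the sum of the squared flows divided by $a$. The last two rows follow from Section 5.3.
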